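\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Reg}{\mathtt{Reg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{On the Minimum Regret Attainable in Receding Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receding horizon scheme for constrained linear systems has been reported to bound its regret against the clairvoyant policy by a multiple of the disturbance energy, with a gain no smaller than that of an auxiliary $\mathcal H_\infty$ controller. We show that this bound can fail, and we characterize the best possible gain under convex constraints and bounded disturbances. Our analysis rests on a time-invariant filter that makes regret additive over time. Whenever the optimal gain over all causal safe policies is finite, a receding horizon law whose terminal cost is the exact regret-to-go attains it from a neighborhood of the origin. If some policy with finite gain is strictly safe, the law does so from every interior point of the set where a finite gain is possible. Every smaller gain can be violated by an amount linear in time. For polyhedral data, we give two implementations that avoid the exact regret-to-go. The first solves semidefinite programs of fixed size. For a positive definite state weight, it improves strictly on the $\mathcal H_\infty$ level, and it is optimal when an explicit unconstrained regret-optimal controller is strictly safe. The second solves convex programs of growing size. Given compact constraints and a strictly safe terminal controller, it attains the optimal gain up to an additive logarithmic term.
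\end{abstract}

\section{Introduction}
A controller designed for one class of disturbances may perform poorly on another. This applies to both the $\mathcal H_2$ and the $\mathcal H_\infty$ paradigm \cite{hassibi}, and it has prompted interest in criteria that judge a controller against what was achievable on the disturbance that actually occurred. Dynamic regret is one such criterion. It is the cost paid in excess of a clairvoyant policy, and its worst-case ratio to the disturbance energy plays the role of a squared gain.

Without constraints, the smallest gain is well understood. It was obtained through a reduction to $\mathcal H_\infty$ synthesis in \cite{goel}, and through a Nehari problem in \cite{sabag}, where linear controllers are also shown to be optimal. Later work has covered uncertain plants by means of a time-invariant spectral factor \cite{liu}, as well as distributional uncertainty \cite{kargin}. For finite-state systems and benchmarks with finite lookahead, discounted regret can be minimized by dynamic programming on an augmented state \cite{polatov}.

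Hard constraints have been included over finite horizons in \cite{safe,didier}. Over an infinite horizon they are usually handled by model predictive control (MPC) \cite{mayne00}, for which $\ell_2$-gain guarantees are available \cite{mayne06,goulart09}. Martin, Furieri, D\"orfler, Lygeros, and Ferrari-Trecate \cite{martin} brought regret into this framework, and theirs is the work closest to ours. Their main theorem states that repeatedly minimizing a finite horizon regret achieves every gain
\begin{equation}\label{eq:old}
\gamma\ge\max\{\gamma_T^\star(x_0),\gamma_f\}\,,
\end{equation}
where $\gamma_T^\star(x_0)$ is a threshold that depends on the initial state and $\gamma_f$ is the level of an auxiliary $\mathcal H_\infty$ controller. Since the clairvoyant cost is non-negative, that controller already has regret gain at most $\gamma_f$. Thus \eqref{eq:old} certifies no advantage over $\mathcal H_\infty$ control. Adding memory to the scheme and tightening the bound through the regret-to-go are both left open in \cite{martin}.

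\emph{Contributions:} We answer both questions. We first show that the memoryless scheme of \cite{martin} can violate its stated bound (Proposition~\ref{prop:counter}). We then add a memory of the same dimension as the plant and replace \eqref{eq:old} with a sharp threshold $\gamma^\star$ (Theorem~\ref{th:main}). If $\gamma^\star$ is finite, a time-invariant receding horizon law attains $\gamma^\star$ itself on a neighborhood of the origin, without any strict feasibility assumption. No safe causal policy, linear or not, attains a smaller gain from any initial state, even up to a remainder sublinear in time. If some policy with finite gain is strictly safe, the same level $\gamma^\star$ is attained throughout the interior of the set where a finite gain is possible.

The terminal cost of this law is an infinite horizon value function, so we also give two implementations for polyhedral data. The first solves one semidefinite program of fixed size per step, for any planning horizon (Theorem~\ref{th:sdp} and Proposition~\ref{prop:terminal}). With a positive definite state weight, it achieves a gain below $\gamma_f$ on the whole feasible set of \cite{martin}. With other terminal ingredients, it achieves $\gamma^\star$ on its feasible set, provided an explicit unconstrained regret-optimal controller is strictly safe. The second implementation needs compact constraints and a strictly safe terminal controller. It achieves $\gamma^\star$ up to a logarithmic remainder, without knowing $\gamma^\star$, by solving finite convex programs of rapidly growing size (Theorem~\ref{th:avg}).

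\emph{Organization:} Section~\ref{sec:problem} states the problem and gives the counterexample. Section~\ref{sec:finite} introduces the memory and studies finite horizons. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:impl} the implementations and examples, and Section~\ref{sec:concl} some open questions. Proofs are in the appendix.

\emph{Notation:} The symbol $\norm{\cdot}$ stands for the Euclidean, spectral, or $\ell_2$ norm, and $\norm{x}_Q^2=x^\top Qx$. Boldface letters denote stacked quantities, and $\w_N=\col(w_0,\dots,w_{N-1})$. Sums over $t<N$ start at $t=0$. The letter $C$ denotes positive constants that may change between occurrences and depend neither on time nor on the disturbance sequence. Results of \cite{martin} are numbered as in its arXiv version.

\section{Problem Statement and Preliminaries}\label{sec:problem}
As in \cite{martin}, the plant and its constraints are
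\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t\,,\qquad (x_t,u_t)\in\Z\subseteq\R^n\times\R^m\,,\qquad w_t\in\W\subset\R^n\,.
\end{equation}
The set $\Z$ is closed and convex, $\W$ is compact and convex, and both have the origin in their interior. Let $\bar w=\max_{w\in\W}\norm{w}$. The stage cost is $\norm{x}_Q^2+\norm{u}_R^2$, with $Q\succeq0$ and $R\succ0$. The following assumption is in force throughout.

\begin{assumption}\label{ass:stab}
The pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ has no unobservable mode on the unit circle.
\end{assumption}

The Riccati equation $P=Q+A^\top PA-A^\top PBH^{-1}B^\top PA$, with $H=R+B^\top PB$, then has a stabilizing solution $P\succeq0$ \cite{hassibi}. We set
\[
K=-H^{-1}B^\top PA\,,\qquad F=A+BK\,,\qquad v_t=u_t-Kx_t\,,
\]
so that $F$ is Schur stable.

Given $x_0$, a \emph{policy} is any sequence of maps $u_t=\pi_t(\w_t)$. Past disturbances can be recovered from the states, so this covers all deterministic causal state feedback. A policy is \emph{safe} if $(x_t,u_t)\in\Z$ for all times and all disturbances in $\W$. It is \emph{strictly safe} if the same holds with $\kappa\Z$ in place of $\Z$, for some $\kappa\in(0,1)$. Define
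\[
J_N(\mathbf u,\w)=\sum_{t<N}\big(\norm{x_t}_Q^2+\norm{u_t}_R^2\big)+\norm{x_N}_P^2\,,\qquad
\Reg_N=J_N(\mathbf u,\w)-\min_{\mathbf u'}J_N(\mathbf u',\w)\,,
\]
where the minimum ignores both causality and constraints. A policy \emph{attains level $\gamma$ from $x_0$ with offset $\beta$} if
\begin{equation}\label{eq:goal}
\Reg_N\le\gamma^2\norm{\w_N}^2+\beta\qquad\text{for all }N\text{ and all }\w_N\in\W^N.
\end{equation}
We seek the smallest level that a safe policy can attain. The set of initial states from which some safe policy attains some finite level is denoted by $\mathcal X_{\rm fin}$.

\subsection{The Clairvoyant Benchmark}
For $\w\in\ell_2$, let $J_\infty(\mathbf u,\w)$ be the sum of all stage costs if the state is square summable, and $+\infty$ otherwise. This convention is redundant when $(A,Q^{1/2})$ is detectable. The infinite horizon clairvoyant cost is $J_\infty^c(\w)=\inf_{\mathbf u}J_\infty(\mathbf u,\w)$. The next lemma recalls a known completion of squares, compare \cite{foster,sabag}, and identifies \eqref{eq:goal} with the criterion of \cite{martin}.

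\begin{lemma}\label{le:square}
Let $p_t^N=\sum_{k=t}^{N-1}(F^\top)^{k-t}Pw_k$. Every trajectory satisfies
\begin{gather}
\Reg_N=\sum_{t<N}\norm{v_t+H^{-1}B^\top p_t^N}_H^2\,,\label{eq:square}\\
\sum_{t<N}\big(\norm{x_t}^2+\norm{u_t}^2+\norm{v_t}^2\big)\le C\big(\norm{x_0}^2+\Reg_N+\norm{\w_N}^2\big)\,.\label{eq:energy}
\end{gather}
Moreover, a policy satisfies \eqref{eq:goal} if and only if $J_\infty(\mathbf u,\w)-J_\infty^c(\w)\le\gamma^2\norm{\w}^2+\beta$ for all $\w\in\ell_2$ with values in $\W$.
\end{lemma}

\subsection{Receding Horizon Control Without Memory}
The terminal ingredients of \cite[Assumptions 2 and 3]{martin} come from an $\mathcal H_\infty$ Riccati equation. They have the following properties, which we assume only where stated.

\begin{assumption}\label{ass:hinf}
There are $K_f$, $P_f\succeq0$, and $\gamma_f$ such that $A_f=A+BK_f$ is Schur stable and
\[
\norm{x}_Q^2+\norm{K_fx}_R^2+\norm{A_fx+w}_{P_f}^2\le\norm{x}_{P_f}^2+\gamma_f^2\norm{w}^2\qquad\forall x,w\in\R^n.
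\]
Further, a closed convex set $\Z_f\ni0$ satisfies $(x,K_fx)\in\Z$ and $A_fx+w\in\Z_f$ for all $x\in\Z_f$ and $w\in\W$.
\end{assumption}

Let $\mathcal X_T$ be the set of states from which a $T$-step linear feedback policy robustly meets the constraints and reaches $\Z_f$. Continuing such a policy with $K_f$ shows that $\mathcal X_T\subseteq\mathcal X_{\rm fin}$. At each step, the scheme of \cite{martin} takes the current state as $x_0=x_0'$ and considers
\begin{equation}\label{eq:oldobj}
\sum_{k<T}\big(\norm{x_k}_Q^2+\norm{u_k}_R^2\big)-\min_{\mathbf u'}\sum_{k<T}\big(\norm{x'_k}_Q^2+\norm{u'_k}_R^2\big)+\norm{x_T}_{P_f}^2-\gamma^2\norm{\w_T}^2.
\end{equation}
Among the above policies that make \eqref{eq:oldobj} concave in $\w_T$, it selects one that minimizes the maximum over $\W^T$, and applies its first input. The threshold $\gamma_T^\star(x_0)$ is the least $\gamma$ for which such a policy exists. According to \cite[Th.~2]{martin}, the closed loop attains level $\gamma$ whenever \eqref{eq:old} holds.

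\begin{proposition}\label{prop:counter}
Let $A=2$, $B=R=1$, $Q=35/31$, $\W=[-1,1]$, $\Z=\R^2$, $\Z_f=\R$, $P_f=5$, $\gamma^2=\gamma_f^2=6$, and $T=2$. Then \eqref{eq:old} and the assumptions of \cite[Th.~2]{martin} hold. However, for $x_0=0$ and $w_t\equiv1$, the above scheme incurs $\Reg_N\ge6.37\,\norm{\w_N}^2-C$.
\end{proposition}

The proof in \cite{martin} uses a decrease property of the value function that is standard for sums of stage costs. The objective \eqref{eq:oldobj} is not such a sum, because its benchmark restarts from the measured state at every step. The example does not affect the recursive feasibility result of \cite{martin}, and it does not exclude a larger finite gain.

\section{Regret-to-Go in Finite Horizon Control}\label{sec:finite}
By \eqref{eq:square}, each new disturbance changes the regret attached to all earlier inputs. One vector in $\R^n$ suffices to track this effect. Let $G=BH^{-1}B^\top$, and define $Y$, $\Pi$, and $\gamma_\circ\ge0$ by
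\[
Y=FYF^\top+G\,,\qquad \Pi=F^\top\Pi F+P^2\,,\qquad \gamma_\circ^2=\lambda_{\max}(Y\Pi)\,.
\]
The number $\gamma_\circ$ is the unconstrained optimal level found in \cite[Th.~4]{sabag}. We introduce the memory
\begin{equation}\label{eq:memory}
e_{t+1}=Fe_t+Bv_t+YPw_t\,,\qquad e_0=0\,.
\end{equation}
The augmented state $\xi=\col(x,e)$ obeys $\xi_{t+1}=f(\xi_t,v_t,w_t)=\hat A\xi_t+\hat Bv_t+\hat Ew_t$, where $\hat A=\operatorname{blkdiag}(F,F)$ is Schur stable, $\hat B=\col(B,B)$, and $\hat E=\col(I,YP)$. The admissible inputs form the set $\mathcal V(\xi)=\{v:(x,Kx+v)\in\Z\}$. The \emph{stage regret} and its weighted version are
\[
\rho(\xi,v,w)=\norm{v}_H^2+2w^\top P(Fe+Bv)+\norm{Pw}_Y^2\,,\qquad \ell_\gamma(\xi,v,w)=\rho(\xi,v,w)-\gamma^2\norm{w}^2.
\]

\begin{lemma}\label{le:memory}
For all input and disturbance sequences,
\begin{equation}\label{eq:additive}
\sum_{t<N}\rho(\xi_t,v_t,w_t)=\Reg_N+\norm{F^\top p_0^N}_Y^2\,.
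\end{equation}
For disturbances in $\W$, the last term lies in $[0,C]$.
\end{lemma}

A time-invariant augmentation can also be derived from the spectral factor of \cite{liu}. The realization \eqref{eq:memory} has three features that we rely on: it does not depend on $\gamma$, the stage regret is affine in $\xi$, and $\rho(\xi,v,0)=\norm{v}_H^2$.

Let $\mathcal C$ be the class of convex lower semicontinuous functions $V:\R^{2n}\to[0,\infty]$. For $V\in\mathcal C$, let
\[
\Lambda_V(\xi,v)=\sup_{w\in\W}\big[\ell_\gamma(\xi,v,w)+V(f(\xi,v,w))\big]\quad\text{if }v\in\mathcal V(\xi)\,,
\]
and $\Lambda_V(\xi,v)=\infty$ otherwise. Define
\[
(\mathcal T_\gamma V)(\xi)=\inf_v\Lambda_V(\xi,v)\,,\qquad V_N^\gamma=\mathcal T_\gamma^N0\,,\qquad V_\infty^\gamma=\sup_NV_N^\gamma\,.
\]
We call $V^\gamma_\infty$ the \emph{regret-to-go}. It is an available storage in the sense of \cite{willems}. The first three statements below follow the usual lines of monotone dynamic programming \cite{bertsekas}.

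\begin{proposition}\label{prop:dp}
For every $\gamma\ge0$, the following hold.
\begin{enumerate}
\item[(a)] The operator $\mathcal T_\gamma$ is monotone and maps $\mathcal C$ into itself. Wherever $\mathcal T_\gamma V$ is finite, the infimum is attained at a unique $v$.
\item[(b)] The sequence $V_N^\gamma$ is non-decreasing, $V_\infty^\gamma\in\mathcal C$, and $\mathcal T_\gamma V_\infty^\gamma=V_\infty^\gamma$.
\item[(c)] For every policy that is safe from $\xi$ and every real $a<V_N^\gamma(\xi)$, some $\w_N\in\W^N$ gives $\sum_{t<N}\ell_\gamma(\xi_t,v_t,w_t)>a$.
\item[(d)] $V_\infty^\gamma(x,e')\le V_\infty^\gamma(x,e)+C\norm{e'-e}$ for all $x$, $e$, and $e'$.
\end{enumerate}
\end{proposition}

The map $\gamma\mapsto V_N^\gamma(0)$ is non-increasing, and $V_N^{\gamma}\le V_N^{\gamma'}+N\bar w^2|\gamma^2-\gamma'^2|$. Its zero set is therefore empty or a closed half-line. With $\min\emptyset=\infty$, we define
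\begin{equation}\label{eq:gstar}
\gamma_N=\min\{\gamma\ge0:V_N^\gamma(0)=0\}\,,\qquad \gamma^\star=\lim_{N\to\infty}\gamma_N=\sup_N\gamma_N\,.
\end{equation}
Thus $\gamma^\star$ is determined by finite horizon problems that start from rest and allow no offset.

\section{Receding Horizon Control with Minimal Regret}\label{sec:main}
We now show that $\gamma^\star$ also governs the infinite horizon problem, with arbitrary initial states and offsets. Fix a horizon $T\ge1$ and a terminal cost $V_f\in\mathcal C$, whose domain acts as the terminal set. With $U_k=\mathcal T_\gamma^kV_f$, the receding horizon law is
\begin{equation}\label{eq:law}
u_t=Kx_t+\argmin_v\Lambda_{U_{T-1}}(\xi_t,v)\,.
\end{equation}
It applies the first move of a $T$-step minimax problem and passes the memory \eqref{eq:memory} on to the next problem.

\subsection{Recursive Feasibility with Memory}
Since regret is now a sum of stage terms, the classical argument of \cite{mayne00} applies.

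\begin{theorem}\label{th:rf}
Let Assumption~\ref{ass:stab} hold, and suppose that $\mathcal T_\gamma V_f\le V_f$ and $U_T(\xi_0)<\infty$. Then \eqref{eq:law} is well defined at all times, is safe, and satisfies $\sum_{t<N}\ell_\gamma(\xi_t,v_t,w_t)\le U_T(\xi_0)$ for all $N$. In particular, for $\xi_0=\col(x_0,0)$, it attains level $\gamma$ with offset $U_T(\xi_0)$.
\end{theorem}

\subsection{The Optimal Performance Level}
Our main result identifies the levels and the initial states for which this construction succeeds. Let
\[
c_0=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}\big/\big(1+\norm{[A\ \ B]}\big)^2.
\]

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:stab} hold.
\begin{enumerate}
\item[(i)] Suppose that $\gamma^\star<\infty$. Take $\gamma=\gamma^\star$ and $V_f=V_\infty^{\gamma^\star}$, and let $\mathcal D=\{x:V_f(x,0)<\infty\}$. For every $T\ge1$ and $x_0\in\mathcal D$, the law \eqref{eq:law} is recursively feasible and safe, and
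\[
\Reg_N\le(\gamma^\star)^2\norm{\w_N}^2+V_f(x_0,0)\qquad\text{for all }N\text{ and all }\w_N\in\W^N.
\]
The set $\mathcal D$ is convex and contains $\W$, and $V_f(0,0)=0$. No safe policy attains level $\gamma^\star$ from outside $\mathcal D$.
\item[(ii)] For every $0\le\gamma<\gamma^\star$, there are $c,C>0$ with the following property. For every $x_0$ and every policy that is safe from $x_0$, some disturbance sequence in $\W$ gives
\[
\Reg_N\ge\gamma^2\norm{\w_N}^2+cN-C(1+\norm{x_0}^2)\qquad\text{for all }N\,.
\]
\item[(iii)] If some strictly safe policy attains a finite level from some initial state, then $\gamma^\star<\infty$ and $\operatorname{int}\mathcal X_{\rm fin}\subseteq\mathcal D\subseteq\mathcal X_{\rm fin}$.
\item[(iv)] It always holds that $\gamma^\star\ge\gamma_\circ$. Under Assumption~\ref{ass:hinf}, $(\gamma^\star)^2\le\gamma_f^2-c_0$.
\end{enumerate}
\end{theorem}

Both terms in \eqref{eq:old} are thereby removed. The level $\gamma_f$ gives way to the optimum over all safe policies, which is strictly smaller if $Q\succ0$. Under the hypothesis of (iii), the initial state affects only the offset on $\operatorname{int}\mathcal X_{\rm fin}$, a set that contains the interior of every $\mathcal X_T$. Section~\ref{sec:examples} shows that $\gamma_f/\gamma^\star$ can be arbitrarily large and that (iii) can fail on the boundary. Stability follows without requiring $Q\succ0$.

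\begin{corollary}\label{cor:stab}
In the setting of Theorem~\ref{th:main}(i), $\norm{\mathbf x}^2+\norm{\mathbf u}^2\le C(\norm{x_0}^2+V_f(x_0,0)+\norm{\w}^2)$. Without disturbances, $\xi=0$ is asymptotically stable, with region of attraction $\mathcal D\times\R^n$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:energy}. By Proposition~\ref{prop:dp}(d), the domain of $V_f$ is $\mathcal D\times\R^n$, which is a neighborhood of the origin. Being convex, $V_f$ is continuous at the origin, where it vanishes. For $\w=0$, Theorem~\ref{th:rf} gives $\sum_t\norm{v_t}_H^2\le V_f(\xi_0)$. Hence $\sum_t\norm{\xi_t}^2\le C(\norm{\xi_0}^2+V_f(\xi_0))$, which yields both stability and convergence.
\end{proof}

\section{Implementation and Examples}\label{sec:impl}
The terminal cost in Theorem~\ref{th:main} is a fixed point of $\mathcal T_{\gamma^\star}$. The resulting law is the same for every $T$, and all of the computational difficulty lies in $V_f$. This section presents two schemes that do not require this function.

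\subsection{Semidefinite Programs of Fixed Size}
We call $(L,S,\mathcal S_f)$ \emph{quadratic terminal ingredients at level $\gamma$} if $S\succeq0$,
\begin{equation}\label{eq:diss}
\Delta(\xi,w):=\norm{\xi}_S^2-\norm{f(\xi,L\xi,w)}_S^2-\ell_\gamma(\xi,L\xi,w)\ge0\qquad\forall\xi\in\R^{2n},\ w\in\R^n,
\end{equation}
and $\mathcal S_f$ is a closed convex set with $L\xi\in\mathcal V(\xi)$ and $f(\xi,L\xi,w)\in\mathcal S_f$ for all $\xi\in\mathcal S_f$ and $w\in\W$. Following \cite{goulart06,goulart09}, we plan over affine policies $\mathbf v=\mathbf g+\bm\Theta\w_T$, with $\bm\Theta$ strictly block lower triangular. Given multipliers $\tau_0,\dots,\tau_{T-1}\ge0$ and the current state $\xi_0=\xi$, let
\[
\Psi(\w_T)=\sum_{k<T}\Big[\ell_\gamma(\xi_k,v_k,w_k)+\tau_k\big(\bar w^2-\norm{w_k}^2\big)\Big]+\norm{\xi_T}_S^2\,.
\]
At each step we solve
\begin{equation}\label{eq:sdp}
\begin{aligned}
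\bar U_T(\xi)=\min_{\mathbf g,\bm\Theta,\bm\tau\ge0}\ &\max_{\w_T\in\W^T}\Psi(\w_T)\\
\text{subject to }\ &\Psi\text{ is concave}\,,\\
&v_k\in\mathcal V(\xi_k)\text{ for }k<T\text{ and }\xi_T\in\mathcal S_f\,,\quad\forall\w_T\in\W^T,
\end{aligned}
\end{equation}
and apply $u=Kx+g_0$. The multipliers, in the style of the S-procedure, make a lack of concavity raise the offset instead of the level.

\begin{theorem}\label{th:sdp}
Let Assumption~\ref{ass:stab} hold, let $T\ge1$, and let $(L,S,\mathcal S_f)$ be quadratic terminal ingredients at level $\gamma$. Suppose that some affine policy meets the last line of \eqref{eq:sdp} from $\col(x_0,0)$. Then \eqref{eq:sdp} has a solution at all times, and the closed loop is safe and attains level $\gamma$ with offset $\bar U_T(x_0,0)$. If $0\in\operatorname{int}\mathcal S_f$, the origin of the undisturbed closed loop is locally exponentially stable. If $\W$, $\Z$, and $\mathcal S_f$ are polyhedra, \eqref{eq:sdp} is a semidefinite program with linear constraints and one matrix inequality of order $1+2n+(n+m)T$.
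\end{theorem}

We give two choices of terminal ingredients. The first reuses the terminal controller and set of \cite{martin}. The second solves the unconstrained problem of \cite{sabag} and comes with a closed-form terminal cost that stays finite at the optimal level.

\begin{proposition}\label{prop:terminal}
Let Assumption~\ref{ass:stab} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:hinf}, for every $\gamma$ with $\gamma^2>\gamma_f^2-c_0$, there are quadratic terminal ingredients at level $\gamma$ with $L\xi=(K_f-K)x$ and $\mathcal S_f=\Z_f\times\R^n$. Theorem~\ref{th:sdp} then applies to every $x_0\in\mathcal X_T$.
\item[(b)] Let $B\ne0$ and $P\succ0$; the latter holds if $Q\succ0$. For every $\gamma\ge\gamma_\circ$, the matrix $M=\gamma^2\Pi^{-1}-FYF^\top$ is positive definite, and \eqref{eq:diss} holds with
\begin{equation}\label{eq:closed}
L\xi=-H^{-1}B^\top M^{-1}Fe\,,\qquad \norm{\xi}_S^2=e^\top F^\top M^{-1}Fe\,.
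\end{equation}
\item[(c)] If the feedback \eqref{eq:closed} is strictly safe from $\xi_0=0$, then some neighborhood $\mathcal S_f$ of the origin completes \eqref{eq:closed} to quadratic terminal ingredients. It is a polytope if $\Z$ is a polyhedron. If Assumption~\ref{ass:hinf} also holds and $x_0\in\operatorname{int}\mathcal X_{T_0}$ for some $T_0$, then Theorem~\ref{th:sdp} applies to $x_0$ for all sufficiently large $T$.
\end{enumerate}
\end{proposition}

In (a), a suitable $S$ is found by solving \eqref{eq:diss}, which is a linear matrix inequality. If the hypothesis of (c) holds for $\gamma=\gamma_\circ$, then Theorem~\ref{th:main}(ii) and (iv) give $\gamma^\star=\gamma_\circ$. In that case \eqref{eq:sdp} attains the optimal level on its feasible set for every horizon, including $T=1$.

\subsection{Convex Programs of Growing Size}
When the feedback \eqref{eq:closed} is unsafe, we can still reach $\gamma^\star$ by averaging overlapping finite horizon policies. Averaging of this kind was used in online optimization in \cite{lin}, and scenario trees in robust MPC in \cite{scokaert}.

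Let $\W$ be a polytope. For $i\ge1$, triangulate it into finitely many simplices of diameter at most $1/i$, with vertex set $\W_i$. Assign an input $v_k(\omega_0,\dots,\omega_{k-1})$ to every sequence of $k<i$ vertices, and solve
\begin{equation}\label{eq:tree}
\min_{g\ge0,\,\mathbf v}\ g\quad\text{subject to}\quad v_k\in\mathcal V(\xi_k)\,,\quad \sum_{j\le k}\rho(\xi_j,v_j,\omega_j)\le g\sum_{j\le k}\norm{\omega_j}^2\,,
\end{equation}
where $\xi_0=0$ and the constraints are imposed for all $k<i$ and all vertex sequences. This is a finite convex program. We extend its solution to $\W^i$ by barycentric interpolation in each disturbance.

The $i$-th policy is started at time $i$ from $\xi^i_i=0$ and simulated on the actual disturbances, which produces inputs $v_t^i$ for $i\le t<2i$. Let $v_t^f$ be the inputs obtained by simulating $u=K_fx$ from the actual initial state. For an integer $i_0\ge1$, we apply
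\begin{equation}\label{eq:avg}
v_t=\theta_tv_t^f+\sum_{t/2<i\le t}m_iv_t^i\,,\qquad m_i=\max\Big\{0,1-\frac{i_0}{i}\Big\}\log_2\frac{i+1}{i}\,,\qquad\theta_t=1-\sum_{t/2<i\le t}m_i\,.
\end{equation}

\begin{theorem}\label{th:avg}
Let Assumptions~\ref{ass:stab} and \ref{ass:hinf} hold, with $\W$ a polytope, $\Z$ compact, and $(x,K_fx)\in\kappa\Z$ for all $x\in\Z_f$ and some $\kappa\in(0,1)$. For all sufficiently large $i_0$ and every $x_0\in\Z_f$, the policy \eqref{eq:avg} is safe, and
\[
\Reg_N\le(\gamma^\star)^2\norm{\w_N}^2+C\log\big(2+\norm{\w_N}^2\big)\qquad\text{for all }N\text{ and all }\w_N\in\W^N.
\]
\end{theorem}

By Theorem~\ref{th:main}(ii), the leading coefficient cannot be lowered. The size of \eqref{eq:tree} grows at least exponentially in $i$, so this scheme is constructive but not efficient.

\subsection{Scalar Examples}\label{sec:examples}
For scalar systems with $B=1$, we have $\gamma_\circ^2=P^2/\big(H(1-F^2)^2\big)$.

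\emph{1) Comparison of levels:} For the system in Proposition~\ref{prop:counter}, $P\approx4.386$ and $F\approx0.371$. The scheme \eqref{eq:sdp} with \eqref{eq:closed} attains $(\gamma^\star)^2=\gamma_\circ^2\approx4.81$. The memoryless scheme has a stated squared level of $6$ and an actual one of at least $6.37$.

\emph{2) Size of the gap:} Let $|A|<1$, $Q=1$, and $\Z=\R^2$. Assumption~\ref{ass:hinf} forces $\gamma_f^2\ge P_f\ge1$. Since $P\le(1-A^2)^{-1}$ and $|F|\le|A|$, we have $(\gamma^\star)^2=\gamma_\circ^2\le(1-A^2)^{-4}/R$. Hence $\gamma_f/\gamma^\star\to\infty$ as $R\to\infty$.

\emph{3) Boundary states:} Add the constraint $|u|\le\bar u$ to the system in Proposition~\ref{prop:counter}. For large $\bar u$, the feedback \eqref{eq:closed} at level $\gamma_\circ$ is strictly safe from rest, so $\gamma^\star=\gamma_\circ$. The stabilizing law $u=-\bar ux/(\bar u-1)$ is safe from $x_0=\bar u-1$, so $x_0\in\mathcal X_{\rm fin}$. However, $w_t\equiv1$ forces $x_t\ge\bar u-1$ under every safe policy, whereas the clairvoyant policy can pay $1$ per step after the first. Every level attained from $x_0$ thus satisfies $\gamma^2\ge Q(\bar u-1)^2-1$, and $x_0\notin\mathcal D$ for large $\bar u$.

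\section{Conclusion}\label{sec:concl}
Minimizing regret afresh at each step can violate the level used in the design. Carrying one additional vector between planning problems makes regret additive, and leads to a safe receding horizon law that attains the optimal level whenever this level is finite. We obtained an efficient optimal implementation only when the unconstrained regret-optimal feedback is strictly safe. We do not know whether $\gamma^\star$ can be approximated efficiently in general, or whether the logarithm in Theorem~\ref{th:avg} can be removed by finite computations. Output feedback and benchmarks that obey the constraints also remain to be treated.

\appendix
\subsection{Proof of Lemma~\ref{le:square}}
The Riccati equation gives $\norm{x}_Q^2+\norm{Kx+v}_R^2+\norm{Fx+Bv}_P^2=\norm{x}_P^2+\norm{v}_H^2$. Summing along a trajectory,
\[
J_N=\norm{x_0}_P^2+\sum_{k<N}\Big[\norm{v_k}_H^2+2w_k^\top P(Fx_k+Bv_k)+\norm{w_k}_P^2\Big].
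\]
The part of $Fx_k+Bv_k$ that depends on $\mathbf v$ is $\sum_{t=0}^kF^{k-t}Bv_t$. Up to terms independent of $\mathbf v$, the cost is therefore $\sum_{t<N}(\norm{v_t}_H^2+2v_t^\top B^\top p_t^N)$. Completing squares proves \eqref{eq:square}. Since $F$ is Schur stable, $\sum_{t<N}\norm{p_t^N}^2\le C\norm{\w_N}^2$. This bounds the energy of $\mathbf v$, and \eqref{eq:energy} follows from $x_{t+1}=Fx_t+Bv_t+w_t$.

Suppose that \eqref{eq:goal} holds and $\w\in\ell_2$. Then $\mathbf x\in\ell_2$ by \eqref{eq:energy}. For any $\mathbf u'$ of finite cost, let $N\to\infty$ in $J_N(\mathbf u,\w)\le J_N(\mathbf u',\w)+\gamma^2\norm{\w}^2+\beta$. Both terminal terms vanish, which gives the infinite horizon bound. Conversely, let $w_t=0$ for $t\ge N$. Then $J_\infty=J_N+\sum_{t\ge N}\norm{v_t}_H^2$ whenever $\mathbf x\in\ell_2$. Hence $J_\infty^c=\min J_N$ and $\Reg_N\le J_\infty-J_\infty^c$.

\subsection{Proof of Proposition~\ref{prop:counter}}
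With $\bar P=P_f+P_f^2/(\gamma_f^2-P_f)=30$, the Riccati equation in \cite[Assumption 2]{martin} reads $5=\frac{35}{31}+120-\frac{3600}{31}$, which holds. The associated $\mathcal H_\infty$ gain $-\frac{60}{31}$ is stabilizing, and the conditions on $\Z_f$ are trivial. The minimum in \eqref{eq:oldobj} equals $Qx_0^2+\frac{Q}{1+Q}(2x_0+w_0)^2$, so the objective is
\[
\Omega=u_0^2+Qx_1^2+u_1^2+5x_2^2-\tfrac{35}{66}(2x_0+w_0)^2-6w_0^2-6w_1^2\,.
\]
Under the linear policy $u_0=-\frac{165}{94}x_0$, $u_1=-\frac{60}{31}x_1$, it becomes
\[
\Omega=u_0^2+5x_1^2-\tfrac{35}{66}(2x_0+w_0)^2-6w_0^2-\big(w_1-\tfrac{10}{31}x_1\big)^2.
\]
This is concave in $(w_0,w_1)$, so \eqref{eq:old} holds. It is stationary, hence maximal, at $w_0^\ast=\frac5{47}x_0$ and $w_1^\ast=\frac{10}{31}x_1$, where $x_1=\frac{33}{94}x_0$ and $x_2=\frac{12}{31}x_1$. For $|x_0|\le2$, this point lies in $\W^2$.

Now fix these two disturbance values. Then $\Omega$ is strictly convex in $(u_0,u_1)$, with gradient $2(u_0+Qx_1+10x_2,\ u_1+5x_2)$. This gradient vanishes at the inputs above. Any policy with a different first input therefore has a strictly larger worst-case value, so the scheme applies $u=-\frac{165}{94}x$ whenever $|x|\le2$.

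For $x_0=0$ and $w_t\equiv1$, we obtain $x_{t+1}=\frac{23}{94}x_t+1$, which increases geometrically to $\frac{94}{71}<2$. The stage cost converges to $\frac{35}{31}(\frac{94}{71})^2+(\frac{165}{71})^2>7.37$. The input $u'_t\equiv-1$ keeps the state at zero and has $J_N=N$. Since $\norm{\w_N}^2=N$, the claim follows.

\subsection{Proof of Lemma~\ref{le:memory}}
Set $v_t=0$ and $w_t=0$ for $t<0$, and let $r_t^N=v_t+H^{-1}B^\top p_t^N$ for all integers $t\le N$. Define
\[
\Sigma_N=\sum_{t=-\infty}^{N-1}\norm{r_t^N}_H^2\,,\qquad \tilde e_N=\sum_{t=-\infty}^{N-1}F^{N-1-t}Br_t^N\,.
\]
Both series converge geometrically and vanish for $N=0$. We have
\[
r_N^N=v_N\,,\qquad r_t^{N+1}=r_t^N+H^{-1}B^\top(F^\top)^{N-t}Pw_N\,,\qquad \sum_{t=-\infty}^NF^{N-t}Br_t^N=F\tilde e_N+Bv_N\,.
\]
Since $Y=\sum_{k\ge0}F^kG(F^\top)^k$, these identities give $\tilde e_{N+1}=F\tilde e_N+Bv_N+YPw_N$, so $\tilde e_N=e_N$. Expanding the squares gives $\Sigma_{N+1}=\Sigma_N+\rho(\xi_N,v_N,w_N)$. The terms of $\Sigma_N$ with $t\ge0$ sum to $\Reg_N$. For $t<0$ we have $p_t^N=(F^\top)^{-t}p_0^N$, so the remaining terms sum to $\norm{F^\top p_0^N}_Y^2$. Finally, $\norm{p_0^N}\le\bar w\sum_{k\ge0}\norm{PF^k}$.

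\subsection{Proof of Proposition~\ref{prop:dp}}
We drop the superscript $\gamma$.

(a) Monotonicity is immediate. The function $\Lambda_V$ is the sum of $\norm{v}_H^2$, the indicator of a closed convex set, and a supremum of convex lower semicontinuous functions of $(\xi,v)$. Taking $w=0$ shows that $\Lambda_V(\xi,v)\ge\norm{v}_H^2$. Hence $\mathcal T_\gamma V$ is convex and non-negative, and a finite infimum is attained at a unique point. If $\xi_k\to\xi$ and $\mathcal T_\gamma V(\xi_k)\le a$, the minimizers are bounded, and any limit point $v$ satisfies $\Lambda_V(\xi,v)\le a$. This proves lower semicontinuity.

(b) Since $V_1\ge0=V_0$, the sequence is non-decreasing. Its supremum lies in $\mathcal C$, and $\mathcal T_\gamma V_\infty\ge V_\infty$. If $V_\infty(\xi)<\infty$, the sets $\{v:\Lambda_{V_N}(\xi,v)\le V_\infty(\xi)\}$ are nonempty, compact, and nested. A common point $v$ satisfies $\Lambda_{V_\infty}(\xi,v)=\sup_N\Lambda_{V_N}(\xi,v)\le V_\infty(\xi)$.

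(c) The case $N=0$ is trivial. For $N\ge1$, the first input satisfies $v_0\in\mathcal V(\xi)$ and $\Lambda_{V_{N-1}}(\xi,v_0)>a$. Thus some $w_0\in\W$ gives $V_{N-1}(\xi_1)>a-\ell_\gamma(\xi,v_0,w_0)$. Apply the induction hypothesis to the continuation of the policy.

(d) Adding $d$ to $e$ leaves $\mathcal V(\xi)$ and the next plant state unchanged. It adds $2w^\top PFd$ to $\ell_\gamma$ and $Fd$ to the next memory. By induction, $V_N(x,e+d)\le V_N(x,e)+2\bar w\sum_{k=1}^N\norm{PF^kd}$. Let $N\to\infty$.

\subsection{Proof of Theorem~\ref{th:rf}}
Monotonicity gives $U_T\le U_{T-1}$. If $U_T(\xi_t)<\infty$, the minimizer $v_t$ exists and lies in $\mathcal V(\xi_t)$. For every $w_t\in\W$,
\[
\ell_\gamma(\xi_t,v_t,w_t)+U_T(\xi_{t+1})\le\ell_\gamma(\xi_t,v_t,w_t)+U_{T-1}(\xi_{t+1})\le U_T(\xi_t)\,.
\]
Hence $U_T(\xi_{t+1})<\infty$. Summing over $t$, and using $U_T\ge0$ and Lemma~\ref{le:memory}, completes the proof.

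\subsection{Proof of Theorem~\ref{th:main}}
We first record how trajectories can be blended with time-varying weights. The error recursion \eqref{eq:err} is the tracking identity of \cite[Sec.~3.2]{xu}, where it is used for online control without constraints.

\begin{lemma}\label{le:blend}
Let $(\xi_t^j,v_t^j)$ be trajectories of the augmented system driven by the same disturbances. Let the weights $\lambda_t^j\ge0$ sum to one, with finitely many nonzero at each time, and suppose that $v_t^j\in\mathcal V(\xi_t^j)$ whenever $\lambda^j_t>0$. Apply $v_t=\sum_j\lambda_t^jv_t^j$, and let $d_t=\xi_t-\sum_j\lambda_t^j\xi_t^j$. Then
\begin{align}
d_{t+1}&=\hat Ad_t+\textstyle\sum_j(\lambda_t^j-\lambda_{t+1}^j)\xi_{t+1}^j\,,\label{eq:err}\\
\ell_\gamma(\xi_t,v_t,w_t)&\le\textstyle\sum_j\lambda_t^j\ell_\gamma(\xi_t^j,v_t^j,w_t)+2\norm{PF}\norm{w_t}\norm{d_t}\,.\label{eq:blend}
\end{align}
For each $\kappa\in(0,1)$, there is $\epsilon>0$, depending only on $\kappa$, $K$, and $\Z$, with the following property. If a trajectory of weight $\theta_t>0$ has its state and input in $\kappa\Z$, and $\norm{d_t}\le\epsilon\theta_t$, then $(x_t,u_t)\in\Z$.
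\end{lemma}
\begin{proof}
Linearity gives \eqref{eq:err}. Inequality \eqref{eq:blend} holds because $\ell_\gamma$ is a convex function of $v$ plus the term $2w^\top PFe$. Let $d_t^x$ be the first block of $d_t$. Then $(x_t,u_t)$ is the weighted average of the pairs $(x_t^j,u_t^j)$, after the pair of weight $\theta_t$ has been shifted by $(d_t^x,Kd_t^x)/\theta_t$. For small $\epsilon$, this shift lies in $(1-\kappa)\Z$. The shifted pair and the average then lie in $\Z$ by convexity.
\end{proof}

\emph{Part (i).} By \eqref{eq:gstar}, $V_f(0)=0$. By Proposition~\ref{prop:dp}(b), $U_k=V_f$ for all $k$, so Theorem~\ref{th:rf} gives feasibility, safety, and the bound. The set $\mathcal D$ is convex because $V_f$ is. At $\xi=0$, the minimizer satisfies $\norm{v}_H^2\le V_f(0)=0$. Therefore $\ell_{\gamma^\star}(0,0,w)+V_f(w,YPw)\le0$ for all $w\in\W$, and Proposition~\ref{prop:dp}(d) yields $\W\subseteq\mathcal D$. If a safe policy attains $\gamma^\star$ from $x_0$ with offset $\beta$, then Lemma~\ref{le:memory} and Proposition~\ref{prop:dp}(c) give $V_N^{\gamma^\star}(x_0,0)\le\beta+C$ for all $N$. Hence $x_0\in\mathcal D$.

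\emph{Part (ii).} Since $\gamma<\gamma^\star$, there is $N_0$ with $V_{N_0}^\gamma(0)>0$. By lower semicontinuity, there are $r,b>0$ such that $V_{N_0}^\gamma(\xi)>b$ whenever $\norm{\xi}\le r$. Given a safe policy, we build the disturbance by repeating the following rule. If $\norm{\xi_t}>r$, take one \emph{idle step} with $w_t=0$. Otherwise, play an \emph{attack}, namely $N_0$ disturbances along which $\ell_\gamma$ sums to more than $b$. An attack exists by Proposition~\ref{prop:dp}(c), applied to the continuation of the policy. No constant below depends on the policy or on $x_0$.

Consider an initial segment of an attack, and let $y$ be the sum of $\norm{v_t}_H^2$ over it. The segment starts in the ball of radius $r$ and lasts at most $N_0$ steps, so $\norm{Fe_t+Bv_t}\le C(1+\sqrt y)$ throughout. The sum of $\ell_\gamma$ over the segment is thus at least $y-C(1+\sqrt y)\ge y/2-C_1$ for a constant $C_1$. A complete attack contributes at least
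\[
\max\{b,\ y/2-C_1\}\ge c_1(1+y)
\]
for some $c_1\in(0,\frac12]$ independent of $y$. An idle step contributes exactly $\norm{v_t}_H^2$. Let $a_N$ be the number of attacks begun before time $N$, and let $y_N=\sum_{t<N}\norm{v_t}_H^2$. At most one attack is incomplete, so
\begin{equation}\label{eq:attack}
\sum_{t<N}\ell_\gamma(\xi_t,v_t,w_t)\ge c_1(a_N+y_N)-c_1-C_1\,.
\end{equation}
There are at least $N-N_0a_N$ idle steps, and $\norm{\w_N}^2\le N_0\bar w^2a_N$. Since $\hat A$ is Schur stable,
\[
r^2(N-N_0a_N)\le\sum_{t<N}\norm{\xi_t}^2\le C\big(\norm{x_0}^2+y_N+a_N\big)\,.
\]
Hence $a_N+y_N\ge N/C-\norm{x_0}^2$. Substituting in \eqref{eq:attack} and using Lemma~\ref{le:memory} proves the claim.

\emph{Part (iii).} Let $\pi^a$ be strictly safe and attain a finite level from $x^a$. Part (ii) gives $\gamma^\star<\infty$, and part (i) gives $\mathcal D\subseteq\mathcal X_{\rm fin}$. Let $x_0\in\operatorname{int}\mathcal X_{\rm fin}$. For a small $\theta_0\in(0,1)$, we can write $x_0=\theta_0x^a+(1-\theta_0)x^b$ with $x^b\in\mathcal X_{\rm fin}$. Let $\pi^b$ be safe and attain a finite level from $x^b$, and let $\pi^\star$ be the law of part (i) started at the origin. Simulate all three policies on the actual disturbances, with zero initial memory. By \eqref{eq:energy} and \eqref{eq:memory}, there is $D$ such that $\norm{\xi_t^j}+\norm{v_t^j}\le D\sqrt{t+1}$ for $j\in\{a,b,\star\}$, all $t$, and all disturbances.

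We move the weight first from $\pi^b$ to $\pi^a$, and then from $\pi^a$ to $\pi^\star$. For a small $\alpha>0$, let $\alpha_t=\alpha/\sqrt{t+2}$. Set $\theta_{t+1}=\min\{1,(1+\alpha_t)\theta_t\}$ until the first time $t_1$ with $\theta_{t_1}=1$. This time is finite because $\sum_t\alpha_t=\infty$. For $t\ge t_1$, set $\theta_{t+1}=(1-\alpha_t)\theta_t$. In Lemma~\ref{le:blend}, give weight $\theta_t$ to $\pi^a$. Give the remaining weight to $\pi^b$ before $t_1$ and to $\pi^\star$ afterwards.

Then $d_0=0$, the forcing term in \eqref{eq:err} has norm at most $2D\alpha\theta_t$, and $\theta_{t-k}\le(1-\alpha)^{-k}\theta_t$. Choose $C_0$ and $\sigma\in(0,1)$ with $\norm{\hat A^k}\le C_0\sigma^k$. For $\alpha<1-\sigma$,
\[
\norm{d_t}\le2C_0D\alpha\,\theta_t\sum_{k\ge1}\frac{\sigma^{k-1}}{(1-\alpha)^k}=\frac{2C_0D\alpha}{1-\alpha-\sigma}\,\theta_t\,.
\]
For small $\alpha$ this is at most $\epsilon\theta_t$, so the blended policy is safe. For $t\ge t_1$, \eqref{eq:blend} gives
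\[
\ell_{\gamma^\star}(\xi_t,v_t,w_t)\le\ell_{\gamma^\star}(\xi_t^\star,v_t^\star,w_t)+C(t+1)\theta_t\,.
\]
After enlarging $C$, this also holds at the finitely many earlier times. The partial sums of the first term on the right are non-positive by Theorem~\ref{th:rf}. The second term is summable, since $\theta_t\le C\exp(-\alpha\sqrt t)$. The blended policy therefore attains $\gamma^\star$, and $x_0\in\mathcal D$ by part (i).

\emph{Part (iv).} For the lower bound we may assume $\gamma^\star<\infty$. From $\xi_0=0$, the law of part (i) has $v_0=0$ and $\sum_{t<N}\rho(\xi_t,v_t,w_t)\le(\gamma^\star)^2\norm{\w_N}^2$. Using \eqref{eq:additive} and keeping only the term $t=0$ of \eqref{eq:square},
\[
(\gamma^\star)^2\norm{\w_N}^2\ge\norm{p_0^N}_G^2+\norm{F^\top p_0^N}_Y^2=\norm{p_0^N}_Y^2\,.
\]
By homogeneity, this holds for all $\w_N\in\R^{nN}$. The matrix $\Gamma_N$ of the map $\w_N\mapsto p_0^N$ satisfies $\Gamma_N\Gamma_N^\top=\sum_{k<N}(F^\top)^kP^2F^k\to\Pi$. Hence $(\gamma^\star)^2\ge\lambda_{\max}(Y\Gamma_N\Gamma_N^\top)\to\gamma_\circ^2$. This is the Hankel norm argument of \cite{sabag}.

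Under Assumption~\ref{ass:hinf}, the law $u=K_fx$ is safe from the origin and has $J_\infty\le\gamma_f^2\norm{\w}^2$. By \eqref{eq:plant}, every square summable trajectory satisfies $\norm{\w}\le(1+\norm{[A\ \ B]})(\norm{\mathbf x}^2+\norm{\mathbf u}^2)^{1/2}$, so $J_\infty^c\ge c_0\norm{\w}^2$. By Lemma~\ref{le:square}, this law satisfies
\begin{equation}\label{eq:kf}
\Reg_N\le(\gamma_f^2-c_0)\norm{\w_N}^2\qquad\text{for }x_0=0\,.
\end{equation}
Part (ii) now gives the upper bound.

\subsection{Proof of Theorem~\ref{th:sdp}}
For any affine policy, $\Psi$ is concave once all $\tau_k$ are large. Feasibility thus depends only on the last line of \eqref{eq:sdp}. The objective is at least $\Psi(0)\ge\sum_k(\norm{g_k}_H^2+\bar w^2\tau_k)\ge0$, so $\mathbf g$ and $\bm\tau$ are bounded on its sublevel sets. On such a set, the quadratic part of $\Psi$ at a unit vector $\w_T$ is at least $\lambda_{\min}(H)\norm{\bm\Theta\w_T}^2-C(1+\norm{\bm\Theta\w_T})$. Concavity then bounds $\bm\Theta$. The feasible set is closed and the objective is continuous, so the minimum is attained.

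We now use the shifting argument of \cite{goulart09,martin}. Take a solution at $\xi_0$, and let $w_0\in\W$ occur. At $\xi_1$, use the tail of the policy with $w_0$ fixed, followed by $v_T=L\xi_T$, with multipliers $(\tau_1,\dots,\tau_{T-1},0)$. This policy is affine and meets the last line of \eqref{eq:sdp}, by the properties of $\mathcal S_f$. Its objective is
\[
\Psi'(w_1,\dots,w_T)=\Psi(w_0,\dots,w_{T-1})-\ell_\gamma(\xi_0,v_0,w_0)-\tau_0\big(\bar w^2-\norm{w_0}^2\big)-\Delta(\xi_T,w_T)\,.
\]
The quadratic form $\Delta$ is non-negative, hence convex, and $\xi_T$ is affine in the disturbances. Thus $\Psi'$ is concave, and $\bar U_T(\xi_1)\le\bar U_T(\xi_0)-\ell_\gamma(\xi_0,v_0,w_0)$. Recursive feasibility and safety follow. Summing, and using $\bar U_T\ge0$ and Lemma~\ref{le:memory}, gives the regret bound.

For $\xi\in\mathcal S_f$, the choice $v_k=L\xi_k$, $\bm\tau=0$ gives the concave function $\Psi=\norm{\xi}_S^2-\sum_k\Delta(\xi_k,w_k)$. Hence $\bar U_T(\xi)\le\norm{\xi}_S^2$. Without disturbances, $\xi_t\in\mathcal S_f$ therefore implies $\sum_{k\ge t}\norm{v_k}_H^2\le\norm{\xi_t}_S^2$, and so $\sum_{k\ge t}\norm{\xi_k}^2\le C\norm{\xi_t}^2$. If $0\in\operatorname{int}\mathcal S_f$ and $\xi_0$ is small, the whole trajectory stays in $\mathcal S_f$. These tail sums then shrink by a factor of at most $1-1/C$ per step, which proves exponential stability.

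Finally, let $\W^T=\{\w_T:\mathbf H_w\w_T\le\mathbf h_w\}$ and $\bm\delta=\col(1,\w_T)$. Write $\Psi=\norm{\mathbf O\bm\delta}^2+\bm\delta^\top\mathbf N\bm\delta$, where $\mathbf O\bm\delta=\col(H^{1/2}v_0,\dots,H^{1/2}v_{T-1},S^{1/2}\xi_T)$ and $\mathbf N$ is symmetric. Both matrices are affine in $(\mathbf g,\bm\Theta,\bm\tau)$. A quadratic function that is bounded above is concave. Together with Lagrangian duality, this shows that $\Psi$ is concave and at most $\beta$ on $\W^T$ if and only if some $\bm\eta\ge0$ satisfies $\Psi(\w_T)+2\bm\eta^\top(\mathbf h_w-\mathbf H_w\w_T)\le\beta$ on all of $\R^{nT}$. By a Schur complement, this is
\[
\begin{bmatrix}\mathbf E-\mathbf N&\mathbf O^\top\\ \mathbf O&I\end{bmatrix}\succeq0\,,\qquad
\mathbf E=\begin{bmatrix}\beta-2\mathbf h_w^\top\bm\eta&\bm\eta^\top\mathbf H_w\\ \mathbf H_w^\top\bm\eta&0\end{bmatrix}.
\]
Each robust constraint has the form $\max_{\w_T\in\W^T}a^\top\w_T\le b$, with $(a,b)$ affine in the decision variables. By linear programming duality, it holds if and only if some $\mathbf y\ge0$ satisfies $\mathbf H_w^\top\mathbf y=a$ and $\mathbf h_w^\top\mathbf y\le b$. Minimizing $\beta$ gives the semidefinite program.

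\subsection{Proof of Proposition~\ref{prop:terminal}}
(a) The matrix $\hat A+\hat BL$ is block triangular with diagonal blocks $A_f$ and $F$, so it is Schur stable. The total stage regret $q(\xi_0,\w)=\sum_{t\ge0}\rho(\xi_t,L\xi_t,w_t)$ is therefore a continuous quadratic form on $\R^{2n}\times\ell_2$. For finitely supported $\w$, homogeneity, \eqref{eq:additive}, and \eqref{eq:kf} give
\[
q(0,\w)\le(\gamma_f^2-c_0)\norm{\w}^2+\norm{F^\top p}_Y^2\,,\qquad p=\textstyle\sum_k(F^\top)^kPw_k\,.
\]
Delaying $\w$ by $j$ steps changes neither $q(0,\w)$ nor $\norm{\w}$, and replaces $p$ by $(F^\top)^jp\to0$. The last term can thus be dropped, and the inequality extends to $\ell_2$ by density. Consequently, $q(\xi,\w)-\gamma^2\norm{\w}^2$ is strongly concave in $\w$. Its maximum over $\ell_2$ is a quadratic form $\xi^\top S\xi\ge q(\xi,0)\ge0$. Fixing the first disturbance and maximizing over the others gives \eqref{eq:diss}. The conditions on $\mathcal S_f$ follow from Assumption~\ref{ass:hinf}. The policies defining $\mathcal X_T$ are affine and strictly causal in $\w_T$, so they meet the last line of \eqref{eq:sdp}.

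(b) Here $\Pi\succ0$ and $\gamma_\circ>0$, and $\gamma\ge\gamma_\circ$ means that $\gamma^2\Pi^{-1}\succeq Y$, that is, $M\succeq G$. From $F^\top\Pi F\prec\Pi$ we get $\norm{\Pi^{1/2}F\Pi^{-1/2}}<1$, and hence $F\Pi^{-1}F^\top\prec\Pi^{-1}$. Thus $FYF^\top\preceq\gamma^2F\Pi^{-1}F^\top\prec\gamma^2\Pi^{-1}$, so $M\succ0$. With $\hat p=M^{-1}Fe$, we have for every $p$
\begin{equation}\label{eq:conj}
2p^\top Fe-\norm{p}_M^2=\norm{\xi}_S^2-\norm{p-\hat p}_M^2\,.
\end{equation}
Let $v=-H^{-1}B^\top\hat p$ and $e^+=Fe+Bv+YPw$. For an arbitrary $p'$, set $p=Pw+F^\top p'$. Direct expansion gives
\[
\rho(\xi,v,w)+2p'^\top Fe^++\norm{F^\top p'}_Y^2=\norm{v}_H^2+2p^\top(Fe+Bv)+\norm{p}_Y^2=\norm{p-\hat p}_G^2+2p^\top Fe+\norm{F^\top p}_Y^2\,.
\]
The matrix $\Pi^{-1/2}[P\ \ F^\top\Pi^{1/2}]$ has orthonormal rows and maps $\col(w,\Pi^{-1/2}p')$ to $\Pi^{-1/2}p$. Hence $\norm{p}_{\Pi^{-1}}^2\le\norm{w}^2+\norm{p'}_{\Pi^{-1}}^2$. Combining these facts with \eqref{eq:conj} and $M\succeq G$,
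\[
\ell_\gamma(\xi,v,w)+2p'^\top Fe^+-\norm{p'}_M^2\le\norm{p-\hat p}_G^2+2p^\top Fe-\norm{p}_M^2\le\norm{\xi}_S^2\,.
\]
Maximizing the left-hand side over $p'$ yields \eqref{eq:diss}.

(c) For $\w=0$, \eqref{eq:diss} makes $\mathbf v$ square summable from every initial state, so $\xi_t\to0$. Thus $A_L=\hat A+\hat BL$ is Schur stable, and the set $\mathcal R$ of states reached from rest under $L$ is bounded. Let $\mathcal A$ be the intersection of $\{\xi:L\xi\in\mathcal V(\xi)\}$ with a large closed box. By strict safety, $\mathcal A$ contains all points within some distance $\epsilon_1>0$ of $\mathcal R$. As in \cite{kg}, let $\mathcal S_f$ consist of the states whose trajectories under $L$ stay in $\mathcal A$ for all disturbances. This set is closed, convex, admissible, and invariant. It contains $\xi+d$ whenever $\xi\in\mathcal R$ and $\sup_k\norm{A_L^kd}\le\epsilon_1$, so it contains a uniform neighborhood of $\mathcal R\ni0$. The state at step $k$ lies in $A_L^k\xi+\mathcal R$, and $\norm{A_L^k\xi}\le\epsilon_1$ on $\mathcal A$ for all large $k$. Only finitely many steps therefore constrain $\mathcal S_f$, and each contributes finitely many linear inequalities if $\Z$ is a polyhedron.

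For the last claim, use the blending in the proof of Theorem~\ref{th:main}(iii). Let $\pi^a$ be the feedback $L$ from $x^a=0$. Let $\pi^b$ start from $x^b=x_0/(1-\theta_0)\in\mathcal X_{T_0}$, follow an admissible linear policy for $T_0$ steps, and continue with $K_f$. Keep $\theta_t=1$ for $t\ge t_1$. The same estimate on $d_t$ shows that the blended policy is safe, and it is affine in the disturbances. For $t\ge t_1$, we have $\xi_t\in\mathcal R+\hat A^{t-t_1}d_{t_1}$ with $\norm{d_{t_1}}\le\epsilon$. Hence $\xi_T\in\mathcal S_f$ for all disturbances once $T$ is large.

\subsection{Proof of Theorem~\ref{th:avg}}
We first bound the regret of a single interpolated policy. By Theorem~\ref{th:main}(iv), $\gamma^\star<\infty$. The law of Theorem~\ref{th:main}(i), started from rest and restricted to vertex sequences, is feasible for \eqref{eq:tree} with $g=(\gamma^\star)^2$. Since $\Z$ is compact, the minimum $g_i$ is attained, and $g_i\le(\gamma^\star)^2$.

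Given $\w_i\in\W^i$, let $\omega_0,\dots,\omega_{i-1}$ be independent random vertices, where the law of $\omega_k$ is given by the barycentric coordinates of $w_k$. Then $\mathbb E\,\omega_k=w_k$ and $\mathbb E\norm{\omega_k}^2\le\norm{w_k}^2+i^{-2}$. The interpolated inputs and states are the expectations of those on the tree. They are causal, and they satisfy the constraints by convexity. By \eqref{eq:square} and \eqref{eq:additive}, the stage regret accumulated from rest is jointly convex in inputs and disturbances. Jensen's inequality bounds it, over any $N\le i$ steps, by $g_i(\norm{\w_N}^2+1/i)$. Shifting time,
\begin{equation}\label{eq:single}
\sum_{t=i}^{N-1}\ell_{\gamma^\star}(\xi_t^i,v_t^i,w_t)\le(\gamma^\star)^2/i\qquad\text{for }i<N\le2i\,.
\end{equation}

Next we verify safety. For $t\ge1$, telescoping gives
\[
\sum_{t/2<i\le t}\log_2\frac{i+1}{i}=\log_2\frac{t+1}{\lfloor t/2\rfloor+1}\in\Big[1-\frac2{t+1},\,1\Big].
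\]
Therefore $\theta_t=1$ for $t\le i_0$, and $i_0/t\le\theta_t\le2(i_0+1)/t$ for $t\ge i_0$. Between times $t-1$ and $t$, one policy enters and at most one leaves. Since $m_i\le2/i$, the weights, including $\theta_t$, change by at most $12/t$ in total. Compactness of $\Z$ and stability of $F$ bound all simulated inputs and states, including each final state $\xi^i_{2i}$, by a constant $D$ independent of $i$ and $i_0$. With $\norm{\hat A^k}\le C_0\sigma^k$ and $t/k\le1+t-k$ for $1\le k\le t$, \eqref{eq:err} gives
\[
\norm{d_t}\le12C_0D\sum_{k=1}^t\frac{\sigma^{t-k}}{k}\le\frac{C_2}{t}\,,\qquad C_2=\frac{12C_0D}{(1-\sigma)^2}\,.
\]
Moreover, $d_t=0$ for $t\le i_0$. If $i_0\ge C_2/\epsilon$, then $\norm{d_t}\le\epsilon\theta_t$ at all times, and Lemma~\ref{le:blend} gives safety.

It remains to sum \eqref{eq:blend}. By \eqref{eq:single}, the finite horizon policies contribute at most $(\gamma^\star)^2\sum_i2/i^2$. Since $v_t^f=(K_f-K)x_t^f$ and all signals are bounded, $\ell_{\gamma^\star}(\xi_t^f,v_t^f,w_t)\le C(\norm{x_t^f}+\norm{w_t})$. Using $\theta_t+\norm{d_t}\le C/(t+1)$, Lemma~\ref{le:memory}, and the stability of $x_{t+1}^f=A_fx_t^f+w_t$, we obtain
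\[
\Reg_N-(\gamma^\star)^2\norm{\w_N}^2\le C+C\sum_{t<N}\frac{\norm{x_t^f}+\norm{w_t}}{t+1}\le C+C\sum_{t<N}\frac{\norm{w_t}}{t+1}\,.
\]
Let $E=1+\lceil\norm{\w_N}^2\rceil$. The terms of the last sum with $t<E$ add up to at most $\bar w(1+\log E)$. By the Cauchy--Schwarz inequality, the remaining terms add up to at most $\norm{\w_N}E^{-1/2}\le1$. This completes the proof.

\end{document}
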